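# Battery Siting and Sparse Routing for Internet Data Centers Under Independent Power Outages: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract** During a grid outage, a data center operator can avoid diesel generation by moving workload elsewhere or by discharging batteries. We determine how these two resources combine. Our model has $N$ front-end servers at peak load, $N$ identical data centers with a fixed margin of spare capacity, independent two-state Markov outages, and wind that is absent or subject to lulls. The target is a diesel fraction $e^{-L}$, where $L$ lies between a large constant and a small multiple of $N$. The least average number of data centers to which a front-end must be linked has order $L$ without batteries, and order $\sqrt L$ with equal batteries of fixed size. If the same total storage may be sited freely, the order is
$$\log^*L+\Big(\frac{\ln L}{\ln((N/L)\ln L)}\Big)^2 .$$
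When $N$ exceeds a fixed power of $L$ and a battery can power more than one front-end's load, the answer is $2\log^*L+O(1)$. The lower bounds hold for operators who know the future, and an online algorithm attains the upper bounds. We also show that any policy for the fully connected system can be run with $O((\ln N/\ln\ln N)^2)$ links per front-end. This takes $o(N)$ additional sites, storage and cost per slot, and adds only $e^{-\omega(N)}$ to the diesel fraction.

**Keywords** Internet data centers · Power outages · Energy storage · Sparse flexibility · Iterated logarithm

## 1 Introduction

Internet data centers (IDCs) must keep running when their main grids fail, and the diesel generators that guarantee this are expensive to run. Jiang, Yu and Cao [1] proposed to reduce the dependence on diesel by operating IDCs in smart microgrids (SMGs). Workload can then move away from a site that is short of energy, which exploits spatial diversity. Batteries can move energy between time slots, which exploits temporal diversity. Building on [2, 3], they gave a Lyapunov algorithm whose optimality gap for i.i.d. inputs is inversely proportional to the battery size.

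That analysis takes the infrastructure as given, with every front-end able to reach every IDC. In practice a link requires replicated data and reserved bandwidth, and storage requires investment. This leaves a basic question: how much of each kind of diversity is needed to survive outages, and at what rate does one replace the other?

The closest results come from two directions. Kanoria, Montanari, Tse and Zhang [4] showed that storage and transmission capacities multiply in the reliability exponent of lattices with identical nodes. The papers [5, 6] study the sizing of a pooled battery. In the theory of process flexibility [7], Chen, Zhang and Zhou [8] proved that average degree $\Theta(\ln(1/\epsilon))$ is necessary and sufficient for relative loss $\epsilon$. This was extended to asymmetric systems in [9], and Li, Niu, Wei and Xu [10] obtained sharp thresholds using random regular graphs. The models in [8–10] have one period and no storage. Inventory placed before a disruption is studied in [11], and backlogged demand in [12]. To our knowledge, the optimal degree with rechargeable storage has not been determined.

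We show that storage changes the logarithmic law, and that a symmetric design is far from optimal even though all sites are alike. With $d$ links and equal batteries, $d$ grids must stay down for about $d$ slots before a front-end needs diesel, so the exponent is of order $d^2$. One can do much better by using the fact that unserved load is rare. A few hubs can cover it, so each hub can have a very large battery. The load that these hubs miss is exponentially rarer, and the step can be repeated.

Our contributions are listed below. They assume identical IDCs, independent Markov outages and spare capacity, as specified in Sect. 2. The lower bounds also assume peak load and possible wind lulls.

- We find the optimal order of the number of links for diesel fraction $e^{-L}$, for all $L_0\le L\le c_0N$, where $L_0$ and $c_0$ are constants (Theorem 1). The table shows the two ends of this range. Its first row is the analogue of [8].

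| Storage | $N$ above a fixed power of $L$ | $L=c_0N$ |
|---|---|---|
| None | $\Theta(L)$ | $\Theta(N)$ |
| Fixed size $B$ at each IDC | $\Theta(\sqrt L)$ | $\Theta(\sqrt N)$ |
| Total $BN$, freely sited | $\Theta(\log^*L)$ | $\Theta((\ln N/\ln\ln N)^2)$ |

- We find the coefficient of $\log^*L$, with an $O(1)$ additive error, unless the peak load of a front-end is an integer multiple of the discharge limit. In that case we determine it to within one.
- We show that any policy for the fully connected system, including one that trades at bounded random prices, can be run on a network of polylogarithmic degree with $o(N)$ additional resources (Theorem 2).
- The upper bounds of Theorem 1 persist against an adaptive attacker whose attacks succeed independently with bounded probability (Corollary 1).

Several techniques are borrowed. Random concentrators go back to Pinsker [13]. Layering them by scale, and counting links scale by scale, comes from work on superconcentrators and codes [14–16]. The expression $(\ln n/\ln\ln n)^2$ appears in [16]. Passing overflow through shrinking tiers is familiar from hashing and parallel load balancing [17, 18], and $\log^*$ appears in [18]. What is new here is the exchange between battery size, outage duration and links, together with the resulting bounds.

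Section 2 gives the model. Section 3 formulates the problem and designs the algorithm. Section 4 proves the results, and Sect. 5 summarizes them.

## 2 System Model

### 2.1 Models Related to Front-End Servers and Internet Data Centers

There are $N$ front-ends and $N$ IDCs, and time is slotted. Workload is measured by the energy needed to process it. Front-end $f$ receives $R_f(t)\in[0,1]$ in slot $t$. It sends $\lambda_{f,i}(t)\ge0$ to IDC $i$, and this must be zero unless $f$ and $i$ are *linked*. We require
$$\sum_i\lambda_{f,i}(t)=R_f(t),\qquad P_i(t):=\sum_f\lambda_{f,i}(t)\le M. \tag{1}$$
The set of IDCs linked to a set $S$ of front-ends is denoted by $\Gamma(S)$.

### 2.2 Models Related to Smart Microgrids

IDC $i$ has a battery of capacity $B_i$, with level $E_i(t)$ and net charge $\chi_i(t)$:
$$E_i(t+1)=E_i(t)+\chi_i(t)\in[0,B_i],\qquad -g\le\chi_i(t)\le r. \tag{2}$$
The limits $r>0$ and $0<g\le M$ do not depend on $B_i$. Let $G_i^r(t)\ge0$ be the wind energy, $G_i^a(t)\ge0$ the diesel energy and $G_i^g(t)$ the net purchase from the grid. The generators can power the whole IDC, and surplus energy may be discarded:
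$$G_i^a(t)+G_i^r(t)+G_i^g(t)\ge P_i(t)+\chi_i(t). \tag{3}$$

### 2.3 Models Related to Main Grids

Let $Z_i(t)=1$ if IDC $i$ is *connected*, and $Z_i(t)=0$ if it is *islanded*. An islanded IDC has $G_i^g(t)=0$. The $Z_i$ are independent stationary Markov chains with failure probability $\alpha>0$ and recovery probability $\beta>0$, where $\alpha+\beta\le1$. This is the slotted form of the attack model in [1], with $1/\alpha$ the mean time to attack and $1/\beta$ the mean time to recover. Put $q=\alpha/(\alpha+\beta)$. We assume spare capacity:
$$(1-q)M>1. \tag{4}$$

An IDC is *dark* if it is islanded and has no wind. The following assumption is used only for lower bounds.

**(A)** All $R_f(t)=1$. There is a constant $a>0$ such that, for every set $Y$ of IDCs and every $T$ consecutive slots, all of $Y$ is dark throughout with probability at least $e^{-a|Y|T}$.

Without wind, the probability bound holds with $a=\ln(1/q)$. It also holds if the wind processes are independent of each other and of the outages, and each is calm with conditional probability bounded away from zero in every slot.

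### 2.4 Energy Cost Model

As in [1], the cost $C(t)$ consists of purchases less sales, generation costs and a fixed charge per battery operation. Prices are bounded, and so are the generation and battery costs of one IDC in one slot. The *diesel fraction* is
$$\varepsilon=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,G_i^a(t). \tag{5}$$

### 2.5 Some Discussions About Models

Unlike [1], we treat the links and battery capacities as design variables. We take the IDCs to be identical, drop the constant term in the affine relation between workload and power, and allow curtailment in (3). For the mean times of 876 h and 8 h used in [1], one percent of spare capacity satisfies (4).

An *online* policy sees only the present and the past. A *clairvoyant* policy sees the entire future. Unspecified constants depend only on $\alpha,\beta,M,g,r,a$, the storage parameter $B>0$ below and the cost bounds. We write $\log^*z$ for the number of applications of $\ln$ needed to bring $z$ to at most 1.

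## 3 Problem Formulation and Algorithm Design

Given $L$, we choose the links, the batteries and a possibly clairvoyant policy to solve
$$\text{(P1)}\qquad\min\ \frac{\text{number of links}}{N}\qquad\text{s.t. (1)–(3) and }\varepsilon\le e^{-L}.$$
The optimal value is denoted by $d_{\rm none}$ when all $B_i=0$, by $d_{\rm eq}$ when all $B_i=B$, and by $d_{\rm free}$ when only $\sum_iB_i\le BN$ is required.

### 3.1 Relaxed Problem

We first allow some workload to go unserved. A *module* of size $n$ consists of $n$ front-ends, some IDCs, links, batteries and an online rule. Without using diesel, the rule serves all workload except a *residual* $y(t)\in[0,1]^n$. Write $|y|=\sum_fy_f$.

A *certificate of memory $w$* for a residual is an integer-valued process $U(t)$ with two properties:

- It is a fixed nonincreasing function of the grid states in slots $t-w+1,\dots,t$.
- It satisfies $|y(t)|\le U(t)$ for $t\ge w$, for all grid states, workloads and initial battery levels.

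For $\sigma>0$ and an integer $\bar m\geq 1$, we call the certificate *$(\sigma,\bar m,w)$-light* if
$$\mathbb P\{U(t)\ge m\}\le n^{-3}e^{-\sigma m}\qquad(m=1,\dots,\bar m). \tag{6}$$
An event $F(t)$ is a *failure event* if $n\mathbf 1_{F(t)}$ is a certificate. Outside a failure event the residual is zero.

Our first module has no batteries. Fix $\eta\in(0,1)$ with $(1-\eta)(1-q)M>1+\eta$. Call a set $S$ of front-ends *deficient* if $\Gamma(S)$ contains fewer than $|S|/M$ connected IDCs.

**Lemma 1** *There are constants $c\in(0,1]$ and $C$ with the following property. For all large $n$ and all integers $d\in[C\ln n,n]$, there is a* base network *with $n$ front-ends, $\lfloor(1-\eta)n\rfloor$ IDCs and at most $d$ links per front-end, in which the size $U(t)$ of the largest deficient set (zero if there is none) satisfies*
$$\mathbb P\{U(t)\ge m\}\le n^{-3}e^{-c\min\{dm,\,n\}}\qquad(m\ge1). \tag{7}$$
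*A maximum flow that offers capacity $M$ at every connected IDC leaves at most $U(t)$ workload unrouted. This remains true if further links or capacity are added.*

*Proof* Let each front-end choose $d$ IDCs independently and uniformly. By Hoeffding's inequality, at least $(1+\eta)n/M$ IDCs are connected, except with probability $e^{-c_1n}$. Fix such grid states.

If $S$ is deficient and $|S|=s$, its links avoid all connected IDCs outside some set $Y$ with $|Y|<s/M$. At least $\eta n/M$ IDCs are thus avoided, and there are at most $n^{2s}$ pairs $(S,Y)$. For large $C$, the probability of $U\ge m$, averaged over networks, is therefore at most
$$e^{-c_1n}+\sum_{s\ge m}\big(n^2e^{-\eta d/M}\big)^s\le3e^{-2c\min\{dm,n\}}$$
for a suitable $c$. Multiply by $e^{2c\min\{dm,n\}}$ and sum over $m\le n$. It follows that some network has $\mathbb P\{U\ge m\}\le3ne^{-2c\min\{dm,n\}}$ for all $m$. This implies (7) when $C$ is large.

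Suppose that a maximum flow leaves workload unrouted. Let $S$ be the set of front-ends reachable from the source in the residual graph of the flow. It contains every front-end with unrouted workload. All its neighbors are saturated by flow from $S$, and that flow is less than $|S|$. Hence $S$ is deficient in the base network, and the unrouted workload is at most $|S|\le U(t)$. ∎

Thus the base network is a module, and $U$ is a certificate of memory 1.

### 3.2 Reserves

A *reserve of order $\bar m$* for $n$ front-ends is a set of further IDCs, called *hubs*, with links and weights $\kappa_i$. It must be able to route every $y\in[0,1]^n$ with $|y|\le\bar m$ so that hub $i$ receives at most
$$\min\{g,\ \kappa_i\lceil|y|\rceil\}. \tag{8}$$
Its total weight is $\kappa=\sum_i\kappa_i$. Define
$$k_-=\lceil1/g\rceil+1,\qquad k_+=\lfloor1/g\rfloor+2 .$$
These are equal unless $1/g$ is an integer, and both equal 2 when $g>1$.

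**Lemma 2** *The following reserves exist for all large $n$.*

1. *For each integer $K\ge\bar m/g$: order $\bar m$, with $K$ hubs of weight $1/K$ and $K$ links per front-end.*
2. *For a constant $\theta\in(0,1/2)$: order $\lceil\sqrt n\rceil$, with $\lceil n^{1-\theta}\rceil$ hubs of weight $g$ and at most $k_+$ links per front-end.*
3. *For integers $2\le h\le n$ and $1\le\bar m\le n$: order $\bar m$, with $O(h\bar m)$ hubs, total weight $O(h^2\ln n/\ln h)$ and $O((\ln n/\ln h)^2)$ links per front-end.*

*Proof* For part 1, split $y$ equally among the hubs.

For the other parts, put $\gamma=1/g$. Let each front-end choose $k>\gamma+1$ of $K$ hubs independently and uniformly, and let $\gamma m\le K$. For $s\le m$, put $j=\lceil\gamma s\rceil-1$. Some set of $s$ front-ends has fewer than $\gamma s$ neighbors with probability at most
$$\binom ns\binom Kj\Big(\frac jK\Big)^{ks}\le\Big[e^{1+\gamma}\,\frac ns\Big(\frac{\gamma s}K\Big)^{k-\gamma}\Big]^s .$$
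The bracket increases with $s$. So if
$$e^{1+\gamma}\,\frac nm\Big(\frac{\gamma m}K\Big)^{k-\gamma}\le\frac12, \tag{9}$$
then some choice of links gives $g|\Gamma(S)|\ge\min\{|S|,m\}$ for all $S$. By the max-flow min-cut theorem, every $y$ with $|y|\le m$ can then be routed with at most $g$ per hub.

For part 2, take $k=k_+$ and $m=\lceil\sqrt n\rceil$. Choose $\theta$ with $(1-2\theta)(k_+-\gamma)>1$. Then (9) holds for large $n$.

For part 3, put $m_\ell=\min\{h^\ell,\bar m\}$, and let $J\ge1$ be least with $m_J=\bar m$. For $\ell=1,\dots,J$, build a layer of $\lceil\gamma hm_\ell\rceil$ hubs, each of weight $g/m_{\ell-1}$. Condition (9) holds for $m=m_\ell$ with $k=O(\ln n/\ln h)$. Route a nonzero $y$ to the first layer with $|y|\le m_\ell$. Then $\lceil|y|\rceil\ge m_{\ell-1}$, which gives (8). Each layer has weight $O(h^2)$. The stated bounds follow from $J=O(\ln n/\ln h)$ and $\sum_\ell m_\ell=O(\bar m)$. ∎

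### 3.3 Proposed Operation Algorithm

We build modules from base networks by two operations:

- taking a disjoint union of modules;
- attaching a reserve to a module, with a battery capacity $b_i$ for each hub.

A finished module of size $n$ is allotted $n$ IDCs, which include all those it uses. Each of its front-ends gets one more link, to a distinct *home* IDC among them.

---

**Algorithm 1**: Operation of a finished module in slot $t$

1. Observe the workloads, grid states and battery levels.
2. In each base network, route a maximum flow to the connected IDCs.
3. Process the reserves from the innermost outward. If the residual passed to a reserve satisfies $|y|\le\bar m$, route it as in (8). A connected hub serves its share from the grid. An islanded hub serves as much of its share as its battery allows. Pass on whatever remains.
4. Charge each connected hub at rate $r$, stopping at level $b_i$.
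5. If the final residual is nonzero, cancel the routing, send every workload to its home IDC, and cover islanded IDCs with diesel. Keep the battery actions of steps 3 and 4.

---

The design depends on $\alpha$ and $\beta$, but the operation uses no statistics or forecasts. Step 5 uses at most $n$ diesel energy. So if all front-ends belong to finished modules whose failure events have probability at most $e^{-L}$, then $\varepsilon\le e^{-L}$.

## 4 Analysis

### 4.1 Performance of the Proposed Algorithm

Outages persist, so residuals in different slots are dependent. The next lemma controls this dependence with no loss in the number of IDCs.

We use the General Hypercontractivity Theorem [19, Chap. 10]. Consider a finite product probability space in which every outcome of every factor has probability at least $p$. Let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise resamples it, independently across coordinates. If $0\le\rho\le p^{1/4}/\sqrt3$, then $\|T_\rho\phi\|_4\le\|\phi\|_2$ and $\|T_\rho\phi\|_2\le\|\phi\|_{4/3}$ for all $\phi$.

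**Lemma 3** *There is a constant integer $\tau\geq 1$ such that, for every $(\sigma,\bar m,w)$-light certificate, every interval $I$ of at most $n^3$ slots and every $x>0$,*
$$\mathbb P\Big\{\sum_{t\in I}\min\{U(t),\bar m\}\ge x\Big\}\le2\exp\Big(-\frac{\sigma x}{4(w+\tau)}\Big).$$

*Proof* The transition operator of the vector of grid states is $Q=T_{1-\alpha-\beta}$. Choose $\tau$ with $(1-\alpha-\beta)^\tau\le\frac13\min\{q,1-q\}^{1/2}$. Composing the two inequalities above gives $\|Q^j\phi\|_4\le\|\phi\|_{4/3}$ for all $j\ge\tau$.

Let $F_1,\dots,F_l\ge0$ be functions of the grid states in windows $[s_j,t_j]$, where $s_{j+1}\ge t_j+\tau$. Put $\phi_j(z)=\mathbb E[F_j\cdots F_l\mid Z(s_j)=z]$. The Markov property, Jensen's inequality and Hölder's inequality give
$$\|\phi_j\|_{4/3}\le\|F_j\|_2\,\|Q^{s_{j+1}-t_j}\phi_{j+1}\|_4\le\|F_j\|_2\,\|\phi_{j+1}\|_{4/3}$$
for $j<l$. Also $\|\phi_l\|_{4/3}\le\|F_l\|_2$. Hence
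$$\mathbb E\prod_jF_j\le\prod_j\|F_j\|_2 . \tag{10}$$

Put $V(t)=\frac\sigma4\min\{U(t),\bar m\}$. By (6),
$$\mathbb Ee^{2V(t)}\le1+n^{-3}\sum_{m\ge1}\big(e^{\sigma m/2}-e^{\sigma(m-1)/2}\big)e^{-\sigma m}\le1+n^{-3}.$$
Split $I$ into residue classes modulo $D=w+\tau$. Apply (10) within each class and Hölder's inequality across the classes. This yields
$$\mathbb E\exp\Big(\frac1D\sum_{t\in I}V(t)\Big)\le(1+n^{-3})^{|I|/(2D)}\le2 .$$
Markov's inequality completes the proof. ∎

**Lemma 4** *Let $n$ be large, and let a residual have a $(\sigma,\bar m,w)$-light certificate $U$. Attach a reserve of order $\bar m$ with at most $n$ hubs. For $0<\Lambda\le n^{3/2}$, put*
$$x=4(w+\tau)\Lambda/\sigma,\qquad b_i=\kappa_ix,$$
*and suppose that the total storage $\kappa x$ is at most $n^{3/2}$. Then the new residual has a failure event of memory $w+n^2$ and probability at most $\mathbb P\{U>\bar m\}+3e^{-\Lambda}$.*

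*Proof* Let $F(t)$ be the union of three events:

- $U(t)>\bar m$;
- $\sum_{t'=t-n^2}^{t}\min\{U(t'),\bar m\}\ge x$;
- some hub is connected in fewer than $\beta n^2/2$ of the slots $t-n^2,\dots,t-1$.

Its indicator is nonincreasing in the grid states. By Lemma 3, the second event has probability at most $2e^{-\Lambda}$. Given the past, a hub is connected with probability at least $\min\{\beta,1-\alpha\}=\beta$. By Chernoff's bound, the third event has probability at most $ne^{-\beta n^2/8}\le e^{-\Lambda}$.

Suppose that $F(t)$ does not occur. Let $W$ be the total share of hub $i$ in the preceding $n^2$ slots, and let $W'$ be its share in slot $t$. By (8), $W+W'\le\kappa_ix=b_i$.

If the battery was full at some point in those slots, then $E_i(t)\ge b_i-W$. Otherwise every connected slot added $r$, so $E_i(t)\ge r\beta n^2/2-W\ge b_i-W$. In both cases $E_i(t)\ge W'$. Since $W'\le g$, the hub serves its entire share. ∎

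We now iterate this step.

**Lemma 5** *Put $\nu=\theta/4$. For every large $n$ there is a module of size $n$ with the following properties:*

1. *It uses at most $(1-\eta/2)n$ IDCs and at most $Bn/2$ storage.*
2. *It has at most $k_+\log^*n+O(1)$ links per front-end.*
3. *It has a failure event of memory at most $2n^2$ and probability at most $\exp(-n^\nu)$.*

*Proof* Choose $n_0$ so that Lemma 1 applies and $cn\ge n^\nu$ for $n\ge n_0$. Put $s=s(n)=\lceil(5\ln n)^{1/\nu}\rceil$. Choose a large constant $n_1>n_0$ such that $n_0\le s(n)\le n/4$ for $n\ge n_1$.

For $n_0\le n<n_1$, use the base network with $d=n$. Its failure event $\{U\ge1\}$ has probability at most $e^{-cn}$.

For $n\ge n_1$, partition the front-ends into groups with sizes in $[s,2s)$. Give each group its own module by induction, and call the union the *tiled module*. The failure events of the groups are independent, and each has probability at most $n^{-5}$. So at least $j\ge1$ of them occur with probability at most $n^{-4j}\le n^{-3}e^{-j}$. Let $U$ be $2s$ times the number that occur. Then
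$$U\text{ is a }\big(1/(2s),\,\bar m,\,8s^2\big)\text{-light certificate for every }\bar m. \tag{11}$$

Attach the reserve of Lemma 2(2), and apply Lemma 4 with $\Lambda=2n^\nu$. Here $x=O(s^3n^\nu)$. For large $n_1$, the number of new hubs and their total storage are therefore both at most $n^{1-\theta/2}$. The memory is $8s^2+n^2\le2n^2$. The failure probability is at most
$$e^{-\sqrt n/(2s)}+3e^{-2n^\nu}\le e^{-n^\nu}.$$

Sizes at least halve at each step of the recursion. The hubs and the storage per front-end therefore each total at most $n_1^{-\theta/2}/(1-2^{-\theta/2})$. This is at most $\min\{\eta,B\}/2$ when $n_1$ is large.

Each step adds at most $k_+$ links per front-end. For all large $z$, the bound $n\le z^{2/\nu}$ implies $2s(n)\le(\ln z)^{2/\nu}$. Starting from $z=n$, we see that the recursion has depth at most $\log^*n+O(1)$. ∎

### 4.2 Limits of All Policies

Throughout this subsection we assume (A). The policy may be clairvoyant, and the number of IDCs is arbitrary. Let $d\ge1$ be the average number of links per front-end.

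**Lemma 6** *Let $S_1,S_2,\dots$ be disjoint sets of front-ends, let $H$ be a set of IDCs, let $Y_j\subseteq\Gamma(S_j)\setminus H$, and let $T\ge1$ be an integer. Put*
$$\Delta_j=|S_j|-\sum_{i\in Y_j}\min\{B_i/T,\,g\}-M\,\big|\Gamma(S_j)\setminus(Y_j\cup H)\big| .$$
*Then $N\varepsilon+M|H|\ge\sum_j\Delta_j^+e^{-a|Y_j|T}$.*

*Proof* Fix $T$ consecutive slots. During these slots, let $D_i$ be the diesel used at IDC $i$, and let $\ell_{j,i}$ be the workload that $S_j$ sends to $i$. Put $e_i=\min\{B_i,gT\}$.

If $i$ is dark throughout, then (2) and (3) give $\sum_j\ell_{j,i}\le D_i+e_i$. Consequently $\sum_j(\ell_{j,i}-e_i)^+\le D_i$. Also, by (1),
$$T\Delta_j^+\le\sum_{i\in Y_j}(\ell_{j,i}-e_i)^++\sum_{i\in H}\ell_{j,i}.$$
Sum this over those $j$ for which all of $Y_j$ is dark throughout. The right side sums to at most $\sum_iD_i+MT|H|$. Take expectations, and average over successive blocks of $T$ slots. ∎

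The next lemma shows that almost every front-end needs $k_-$ links for each exponentiation of battery size.

**Lemma 7** *If $L\le N$ is large, $\sum_iB_i\le BN$ and $\varepsilon\le e^{-L}$, then $d\ge k_-\log^*L-O(1)$.*

*Proof* Write $k=k_-$, so that $(k-2)g<1$. Fix an integer $m$ with $m(1-(k-2)g)\ge g+2$. Let $v_0$ be a large integer constant, and put $v_{j+1}=\lceil\exp(v_j^4)\rceil$. Let $J$ be the number of $j\ge0$ with $v_{j+1}\le L$. Since $v_{j+1}^5\le\exp(v_j^5)$, we have $J\ge\log^*L-O(1)$.

Let *band $j$* consist of the IDCs with $v_j<B_i\le v_{j+1}$. Call a front-end *$j$-weak* if it has at most $v_j$ links to IDCs with $B_i\le v_j$, and at most $k-1$ links into band $j$.

We claim that fewer than $N/\sqrt{v_j}$ front-ends are $j$-weak, for each $j<J$. Suppose otherwise, and write $v=v_j\le N$. Band $j$ contains at most $BN/v$ IDCs. Classify each $j$-weak front-end by one of its neighbors in the band, with one further class for those having none. Cut each class into sets of size $m$. At most $m(B+1)N/v\le N/(2\sqrt v)$ front-ends are left over, so we obtain at least $N/(2m\sqrt v)$ disjoint sets.

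Apply Lemma 6 to these sets, with $T=mv^2$ and $H=\{i:B_i>v_{j+1}\}$. For each set $S$, take $Y=\Gamma(S)\setminus H$. The set has at most $mv$ neighbors with $B_i\le v$, and their values $B_i/T$ sum to at most 1. It has at most $1+(k-2)m$ neighbors in the band. Thus
$$\Delta\ge m-1-g\big(1+(k-2)m\big)\ge1,\qquad |Y|\le m(v+k).$$
Since $|H|\le BN/v_{j+1}\le BNe^{-v^4}$, a large enough $v_0$ gives
$$\varepsilon\ge\frac{e^{-am^2(v+k)v^2}}{2m\sqrt v}-MBe^{-v^4}\ge e^{-v^4}\ge\frac1L>e^{-L}.$$
This contradiction proves the claim.

Now fix a front-end. Let $j^*$ be the largest $j<J$ for which it has more than $v_j$ links to IDCs with $B_i\le v_j$, and put $j^*=-1$ if there is no such $j$. If $j^*\ge0$, those links number at least $v_{j^*}\ge k(j^*+1)$. For every $j^*<j<J$ at which the front-end is not weak, it has at least $k$ further links in band $j$. So its degree is at least $k(J-\#\{j<J:\text{it is }j\text{-weak}\})$. Averaging gives
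$$d\ge k\Big(J-\sum_jv_j^{-1/2}\Big)\ge k\log^*L-O(1). \qquad ∎$$

A second obstruction appears when $L$ is close to $N$. Put
$$\Psi=\frac{\ln L}{\ln((N/L)\ln L)} .$$

**Lemma 8** *Under the hypotheses of Lemma 7, $d=\Omega(\Psi^2)$.*

*Proof* Since $d\ge1$, we may assume that $\Psi$ exceeds a large constant. In particular, $N\le L^2$. We may also assume $d\le(\ln L)^2$. Let $\mathcal F$ be the set of front-ends with at most $2d$ links, so that $|\mathcal F|\ge N/2$.

For an integer $1\le m\le\sqrt L$, put $b(m)=L/(20ad^2m)\ge1$. We first show that every $S\subseteq\mathcal F$ of size $m$ has at least $m/(4M)$ neighbors with $B_i>b(m)$.

Suppose that some $S$ has fewer. Apply Lemma 6 to $S$ alone, with $H=\emptyset$ and $T=\lceil4db(m)\rceil\le5db(m)$. Let $Y$ be the set of its neighbors with $B_i\le b(m)$. Then $|Y|\le2dm$ and $\Delta\ge m/4$. Hence $N\varepsilon\ge\frac14e^{-L/2}$, which contradicts $\varepsilon\le e^{-L}$ and $N\le L^2$.

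Put $h=\lceil(1+160aBM)(\ln L)^4N/L\rceil$. Then $\ln L/\ln h=\Theta(\Psi)$. By the storage budget, at most $hm/(8M)$ IDCs have $B_i>b(m)$. Put $m_j=\lceil L^{1/4}\rceil h^j$, and consider those $j\ge1$ with $m_j\le\sqrt L$. There are at least $\ln L/(8\ln h)$ of them. Define disjoint sets
$$I_j=\{i:\ b(m_j)<B_i\le b(m_{j-1})\},$$
and put $z_j=m_j/(8M)$. We have $|I_j|\le hz_j$, and at most $z_j$ IDCs have $B_i>b(m_{j-1})$. Therefore every $m_j$ members of $\mathcal F$ together have at least $z_j$ neighbors in $I_j$.

Let $k=\lfloor\ln L/(12\ln h)\rfloor$, so that $k\le h$ and $k<z_j/2$. Split $I_j$ into $2h^2$ blocks, each of size at most $z_j/(2h)+1$. A union of $k$ blocks has fewer than $z_j$ elements. It can therefore contain the $I_j$-neighborhoods of fewer than $m_j$ members of $\mathcal F$. The number of members with at most $k$ links into $I_j$ is thus at most
$$m_j(2h^2)^k\le\sqrt L\,h^{3k}\le L^{3/4}\le N/4 .$$
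So at least $N/4$ front-ends have more than $\ln L/(12\ln h)$ links into $I_j$. Summing over $j$ gives $d\ge(\ln L/\ln h)^2/384$. ∎

### 4.3 Main Results

**Theorem 1** *In the model of Sect. 2, assume (A) and fix $B>0$. There are positive constants $L_0$, $c_0$ and $A$ such that the following hold whenever $L_0\le L\le c_0N$:*

1. $d_{\rm none}=\Theta(L)$.
2. $d_{\rm eq}=\Theta(\sqrt L)$.
3. $d_{\rm free}=\Theta(\log^*L+\Psi^2)$.
4. *If $N\ge L^A$, then $k_-\log^*L-O(1)\le d_{\rm free}\le k_+\log^*L+O(1)$. In particular, $d_{\rm free}=2\log^*L+O(1)$ if also $g>1$.*

*Algorithm 1 attains all the upper bounds. They hold for the degree of every front-end and do not require (A).*

*Proof* **Lower bounds.** Parts 3 and 4 follow from Lemmas 7 and 8. For parts 1 and 2, let all capacities equal $B'\in\{0,B\}$. At least $N/2$ front-ends have at most $2d$ links. Apply Lemma 6 to these singletons, with $Y=\Gamma(\{f\})$, $H=\emptyset$ and $T=\lfloor4dB'\rfloor+1$. Each has $\Delta\ge1/2$, so
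$$L\le\ln4+2ad(4dB'+1).$$
This gives both lower bounds.

**Upper bounds.** Put $c_0=c/2$, $A=1/\nu$ and $\Lambda=L+2$. We first describe a construction used in several cases. Partition the front-ends into groups with sizes $n\in[n_*,2n_*)$, where $n_*=\lceil L/c_0\rceil$. Then $n=\Theta(L)$ and $\Lambda\le cn$.

By (7), a base network with parameter $d$ has a $(cd,\bar m,1)$-light certificate for $\bar m=\lfloor n/d\rfloor$. Moreover, $\mathbb P\{U>\bar m\}\le e^{-\Lambda}$. If a reserve of this order is attached, Lemma 4 gives failure probability at most $4e^{-\Lambda}\le e^{-L}$, with
$$x\le4(1+\tau)n/d . \tag{12}$$

*Part 1.* Take $d=n$ and no reserve. The failure probability is at most $e^{-cn}\le e^{-L}$.

*Part 2.* Take $d=K=\lceil C_1\sqrt n\rceil$ and the reserve of Lemma 2(1). For a large constant $C_1$ we have $\bar m\le gK$, and (12) gives $b_i=x/K\le B$. The $K$ hubs fit among the $\eta n$ unused IDCs. Each front-end has $O(\sqrt L)$ links.

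*Part 4.* Use groups with sizes in $[\lceil L^A\rceil,2\lceil L^A\rceil)$ and the modules of Lemma 5. This also proves part 3 when $N\ge L^A$.

*Part 3, when $N/L\le(\ln L)^{4+6/\nu}$.* Use the groups of size $\Theta(L)$, with $d=\lceil(\ln n)^{3/2}\rceil$. Attach the reserve of Lemma 2(3) with $h=\lceil(\ln n)^{1/8}\rceil$. It has $O(hn/d)=o(n)$ hubs. By (12), its storage is $O(h^2(\ln n)n/d)=o(n)$. The number of links per front-end is $O((\ln L/\ln\ln L)^2)$, which is $O(\Psi^2)$ in this range.

*Part 3, when $N/L>(\ln L)^{4+6/\nu}$ and $N<L^A$.* Use one tiled module of size $N$, for which $s=O((\ln L)^{1/\nu})$. Attach the reserve of Lemma 2(3) with $\bar m=\lceil2s\Lambda\rceil\le N$ and $h=\lceil(N/L)^{1/4}\rceil$. By (11) and Lemma 4, the failure probability is at most $4e^{-\Lambda}$, and $x=O(s^3L)$. The number of new hubs and their storage are both
$$O(h^2s^3L\ln L)=O\big(\sqrt{NL}\,(\ln L)^{1+3/\nu}\big)=o(N),$$
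so they fit within the budgets left by Lemma 5. Each front-end has $O(\log^*L+(\ln N/\ln h)^2)=O(\log^*L+\Psi^2)$ links. ∎

Theorem 1 covers every attainable exponent up to a constant factor. Indeed, apply Lemma 6 to the set of all front-ends, with $T=\lceil2B\rceil$. Even the fully connected network with total storage $BN$ has
$$\varepsilon\ge\tfrac12e^{-a\lceil2B\rceil N}. \tag{13}$$

The next theorem removes that constant factor, at the price of $o(N)$ additional resources. It also covers the full energy cost, including trading and nonconvex generation costs.

**Theorem 2** *Put $\delta=(\ln N)^{-1/8}$. For every large $N$ there is a network with $O((\ln N/\ln\ln N)^2)$ links per front-end that has the following property. It consists of the $N$ original IDCs and $O(\delta N)$ additional IDCs of the same type, the latter holding $O(\delta N)$ storage in total. For any batteries at the original IDCs, and any policy $\Pi$ for the fully connected system, the network has a policy $\Pi'$, online if $\Pi$ is, such that:*

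1. *Its cost satisfies $C'(t)\le C(t)+O(\delta N)$ in every slot.*
2. *Its diesel fraction satisfies $\varepsilon'\le\varepsilon+3e^{-N/\delta}$.*
3. *If (A) holds and the original storage is at most $BN$, then $\varepsilon'\le(1+o(1))\varepsilon$.*

*Under (A), no network with $O(N)$ storage and average degree $o((\ln N/\ln\ln N)^2)$ can give the guarantee of part 3 for every $\Pi$.*

*Proof* Put $d=\lceil(\ln N)^{3/2}\rceil$, $u=\lceil3N\ln d/d\rceil$ and $\bar m=\lceil Mu\rceil$. Install a base network of size $N$ with parameter $d$ on a subset of the original IDCs.

Add at most $d$ links per front-end so that any $u$ front-ends and any $u$ original IDCs are joined by a link. Such links exist, because uniformly random ones fail with probability at most
$$\binom Nu^2(1-u/N)^{du}\le\big((ed)^2d^{-3}\big)^u<1 .$$

In slot $t$, let $P_i(t)$ be the loads chosen by $\Pi$. Compute a maximum flow with these loads as capacities. No link joins an unsaturated front-end to an unsaturated IDC, so one of these two sets has fewer than $u$ members. The unrouted workload equals the unused capacity, and is therefore at most $\bar m$.

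Next raise the capacity of each connected IDC to $M$, and augment to a maximum flow. No islanded IDC receives more than $P_i(t)$. Augmenting paths never lower an IDC's load, so the loads at connected IDCs exceed those of $\Pi$ by at most $\bar m$ in total. At the original IDCs, operate the batteries and generators exactly as $\Pi$ does. Meet additional load from the grid, and discard any surplus.

By Lemma 1, the residual has the certificate $\min\{U,\bar m\}$. Since $\bar m\ge N/d$, (7) shows that it is $(cN/\bar m,\bar m,1)$-light. Attach the reserve of Lemma 2(3) with $h=\lceil1/\delta\rceil$, and take $\Lambda=N/\delta$ in Lemma 4. There are $O(h\bar m)=O(\delta N)$ hubs. Since $x=O(\bar m/\delta)$, their total storage is
$$O\Big(\frac{\bar m}{\delta^3}\cdot\frac{\ln N}{\ln\ln N}\Big)=O(\delta N).$$

The residual never exceeds $\bar m$, so it can always be routed to the hubs. Let each hub cover any shortfall with its own generators. By Lemma 4, a shortfall has probability at most $3e^{-N/\delta}$ in each slot after the first $N^2+1$. This proves part 2.

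The additional cost per slot is $O(\bar m)$ at the original IDCs and $O(1)$ per hub, which proves part 1. Part 3 follows from part 2 and (13).

Finally, by Theorem 1, some policy for the fully connected system has $\varepsilon\le e^{-c_0N}$. Lemma 8 with $L=c_0N/2$ then gives the last assertion. ∎

**Corollary 1** *Suppose that an attacker chooses the transition probabilities in each slot after observing the entire history. Assume that the transitions are conditionally independent across IDCs, with failure probabilities at most $\alpha$ and recovery probabilities at least $\beta$. Then the designs in Theorem 1 still achieve $\varepsilon\le e^{-L}$.*

*Proof* Drive the attacked states $Z$ and a Markov process $Z^\circ$ with parameters $\alpha,\beta$ by the same independent uniform random variables. Start $Z^\circ$ with all IDCs islanded. Since $\beta\le1-\alpha$, induction gives $Z(t)\ge Z^\circ(t)$ for all $t$. Certificates hold on every sample path and are nonincreasing, so a failure event for $Z$ implies the same event for $Z^\circ$. These events have finite memory, and $Z^\circ$ converges to stationarity. ∎

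The improvement over equal batteries requires some IDCs to be widely linked. Suppose that (A) holds and that no IDC has more than $\varphi$ links. Then at least $N/3$ front-ends have at most $3d$ links and can reach at most $3\varphi B$ storage. Lemma 6 with $T=\lceil6\varphi B\rceil$ gives $L=O(d\varphi)$.

## 5 Summary

For identical IDCs with spare capacity, peak load, possible wind lulls and independent Markov outages, we determined the order of the number of links needed for a given diesel fraction. Equal batteries reduce the requirement from $\ln(1/\varepsilon)$ to its square root. In a large fleet, the same storage concentrated in tiers of hubs reduces it to $\log^*(1/\varepsilon)$, and knowledge of the future does not change the order. With $o(N)$ additional resources, a network of degree $O((\ln N/\ln\ln N)^2)$ reproduces the cost and diesel use of any fully connected operation, up to the errors in Theorem 2.

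These results are asymptotic. The networks are obtained by the probabilistic method, and the constants have not been optimized. Correlated outages, heavy-tailed recovery times and the exact coefficient of $\log^*L$ for integer $1/g$ remain open.
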